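# Retransmit the Update, Not the Data: Age of Information Near Full Load with Interference Cancellation and an Energy Harvesting Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data node and an energy harvesting (EH) sensor share a Rayleigh fading channel with threshold decoding. In the model of Chen, Pappas, Björnson and Larsson, the data node repeats failed packets and the sensor discards them. Every stable policy then has Age of Information (AoI) $\Omega(1/\epsilon)$, where $\epsilon$ is the spare capacity of the data link. We show that if the destination can ideally cancel decoded packets from stored slots, exchanging the two roles keeps both the AoI and the added data delay bounded at all loads.

For this receiver, we study the minimum AoI compatible with rate stability when the sensor may code over its last $m$ samples. With feedback, we determine it up to an additive constant and a factor that tends to one exponentially in $m$. It is bounded exactly when $m\ge L-O(1)$, where $L$ is an explicit multiple of $\ln(1/\epsilon)$. Without feedback to the sensor, let $m=\lceil\tau L\rceil$, let $\delta$ be the harvesting rate, and allow a sufficiently large packet alphabet. The minimum AoI is then polynomial in $1/\epsilon$ for $\tau<1$, logarithmic for $1<\tau<1/\delta$, and bounded for $\tau>1/\delta$. We find the exact exponent in the first phase and the exact constant in the second.

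**Index Terms.** Age of Information, Energy Harvesting, Interference Cancellation, Multiple Access, Lower Bounds.

## I. Introduction

The AoI is the time since the generation of the freshest sample that a destination holds [3]. A sensor that can sample at will seems to have no reason to repeat an old sample, since a new one costs the same energy and is worth more. A data node, in contrast, must deliver every packet.

Chen, Pappas, Björnson and Larsson [1] place one node of each kind on a multiple access channel (MAC), and accordingly let only the data node retransmit. Each update then takes some service away from the data queue, and the AoI diverges as the load approaches the capacity of the data link.

A stale update has a second use, however. Once decoded, it can be subtracted from the slots in which it interfered, which releases the data packets sent there. This paper determines how far that use can improve the results of [1].

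### A. Related Works

The delay and AoI of random access in this MAC are analyzed in [1]. The journal version [2] optimizes the access probabilities and adds centralized drift-plus-penalty scheduling. In [4], a switching curve is shown to be optimal for a related model with a shared server. In these works the age-oriented source sends only fresh samples. Proposition 2 below shows that no scheduler removes the divergence in the model of [1], [2].

Cancellation across slots is well established in random access [5]. The closest mechanism to ours is chain decoding [6], [7], in which a secondary user retransmits selected packets so that its receiver can resolve stored collisions. The idea of retransmitting in order to unlock other packets comes from that work. There, the primary user has its own receiver and a fixed retransmission protocol, and the objective is throughput.

The closest setting is [8], where a broadband user and an age-oriented user share a receiver that cancels interference across slots. Our classification of slots is essentially the one used there. In [8], each update is sent once, and specific schemes are evaluated. In [9], AoI is reduced by secondary transmissions that are transparent to a primary user, with rates that depend on the current fading. Our transmitters do not know the current fading.

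### B. Contribution

We keep the traffic, energy and fading models of [1], and add ideal cancellation at the destination.

- We give a random access policy whose AoI and added data delay are bounded independently of the load (Proposition 1). It changes the receiver, the sensor and the data node. Undoing any one change restores the $\Omega(1/\epsilon)$ bound (Proposition 2).
- With feedback, we prove a lower bound for all schedulers and all sensor codes of memory $m$, and nearly match it by repetition (Theorem 1). For $m=1$ and $m=\infty$, the gap is only an additive constant.
- For a sensor that ignores acknowledgments, as the one in [1] does, we find three phases separated by two sharp memory thresholds (Theorem 2). The second threshold is set by the harvesting rate. Bounded AoI is still possible, but it requires coding across samples.

To our knowledge, neither the bounded AoI near full load nor its dependence on the sensor's memory has been established before. All results concern threshold decoding at fixed powers and rates. We make no claim about receivers that combine soft information.

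## II. System Model

Slots are numbered $1,2,\dots$. Data packets reach node $S_1$ as a Bernoulli process of rate $\lambda$. Energy units reach the infinite, initially empty battery of the sensor $S_2$ as an independent Bernoulli process of rate $\delta\in(0,1]$. Arrivals can be used from the next slot on. In each slot, $S_1$ sends one uncoded data packet or is silent. Each transmission of $S_2$ costs one energy unit.

The sample available in slot $t$ is $W_t$. The samples are independent and uniform on a finite packet alphabet. The sensor has *memory* $m\in\{1,2,\dots,\infty\}$ if its packet in slot $t$ has the form
$$V_t=f_t(W_{t-m+1},\dots,W_t),$$
with values in the same alphabet. It is *uncoded* if each packet equals one sample. The sensor of [1] has $m=1$. The destination knows the maps $f_t$ and the identities of the transmitted packets.

Decisions, including the choice of $f_t$, never depend on sample values or on current or future fading. We consider two classes of policies.

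- *With feedback:* decisions may otherwise depend on the whole past of the system and on a random seed.
- *Without feedback:* the decisions of $S_2$ depend only on its energy arrivals and the seed. There is no further restriction on $S_1$.

Let $Q(n)$ count the data packets that have arrived but are not yet decoded. A policy is *stable* if $Q(n)/n\to0$ almost surely (a.s.). Let $U(n)$ be the generation time of the freshest sample known at the start of slot $n$, or $0$ if there is none. Put
$$\Delta(n)=n-U(n),\qquad \Delta_N=\frac1N\sum_{n=1}^N\Delta(n).$$
A policy *attains* $\Delta$ if it is stable and $\limsup_N\Delta_N\le\Delta$ a.s. The infimum of the attainable values, over policies and packet alphabets, is $\Delta^{\rm fb}_m$ with feedback and $\Delta^{\rm nf}_m$ without it.

### A. Physical Layer Model

The received signal-to-noise ratios $\gamma_1,\gamma_2$ are exponential with means $\bar\gamma_1,\bar\gamma_2$. They are independent across nodes and slots, and independent of the arrivals and samples. Given thresholds $\theta_i>0$, a packet of $S_i$ can be decoded from a slot in two cases:

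- $\gamma_i\ge\theta_i(1+\gamma_j)$, where $j\ne i$;
- $\gamma_i\ge\theta_i$, and the other packet is absent or known.

As in [1], the first inequality has probability $p_{i/1,2}$. The second has probability $p_{i/i}$, which we abbreviate to $p_i$. The spare capacity is
$$\epsilon=p_1-\lambda>0 .$$

The destination learns $(\gamma_1,\gamma_2)$ after each slot and stores all received signals. It then applies two steps until nothing changes. It decodes an unknown packet from any stored slot that permits this. It also computes every sample and sensor packet that is a function of the decoded sensor packets, identically in the sample values.

Call a slot *resolvable* if $\gamma_i\ge\theta_i(1+\gamma_j)$ for some $i$. Every slot has one of five types, whether or not anyone transmits.

| Type | Condition | Effect when both nodes send |
|---|---|---|
| $\mathsf A$ | resolvable, $\gamma_2\ge\theta_2$ | the sensor packet is decoded at once |
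| $\mathsf Z$ | unresolvable, $\gamma_1<\theta_1$, $\gamma_2\ge\theta_2$ | the data packet unlocks the sensor packet |
| $\mathsf X$ | unresolvable, $\gamma_1\ge\theta_1$, $\gamma_2\ge\theta_2$ | either packet unlocks the other |
| $\mathsf Y$ | unresolvable, $\gamma_1\ge\theta_1$, $\gamma_2<\theta_2$ | the sensor packet unlocks the data packet |
| $\mathsf O$ | otherwise | the sensor packet has no effect |

Outside types $\mathsf X$ and $\mathsf Y$, a data packet with $\gamma_1\ge\theta_1$ is decoded at once. The first four types have positive probabilities $a,z,x,y$. Define
$$c=a+z,\qquad b=1-c,\qquad \eta=1-p_2,\qquad L=\frac{\ln(1/\epsilon)}{\ln(1/b)} .$$
Then $p_2=c+x$, $b=\eta+x$ and $b^L=\epsilon$.

## III. Performance Analysis of Node $S_1$

We first show that the sensor need not take any throughput from $S_1$. We then bound the throughput that a general sensor must take.

### A. When the retransmission roles are exchanged

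Consider random access with both access probabilities equal to one and $m=\infty$. The sensor transmits whenever it has energy. It repeats one sample until it has sent that sample in a slot of type $\mathsf A$, and its next transmission carries a fresh sample. Node $S_1$ sends its head-of-line packet and deletes it after any slot with $\gamma_1\ge\theta_1$, *whether or not it was decoded*. Each node needs one feedback bit per slot.

**Proposition 1.** *For every $\lambda<p_1$, this policy attains the AoI $(2-a)/(a\delta)$. The expected delay of each data packet exceeds its value in the absence of $S_2$ by at most $(x+y)/(ap_1)$.*

*Proof.* The sensor transmits exactly in the slots that follow energy arrivals. Its type-$\mathsf A$ transmissions therefore cut time into independent geometric cycles, whose length $T$ has mean $1/(a\delta)$.

The buffer of $S_1$ evolves as if $S_2$ were absent. A deleted packet is decoded at once unless the sensor transmits and the slot has type $\mathsf X$ or $\mathsf Y$. Given the deletion, this has probability $\delta(x+y)/p_1$. The packet is then unlocked by the end of the cycle, which comes $1/(a\delta)$ slots later on average. This proves stability and the delay bound.

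The sample delivered at the end of a cycle was generated at the first transmission of that cycle, on average $1/(a\delta)-1/\delta$ slots earlier. This lag is independent of the next cycle. The average AoI is thus at most
$$\frac1{a\delta}-\frac1\delta+\frac{\mathbb E[T(T+1)]}{2\mathbb E[T]}=\frac{2-a}{a\delta}.\qquad\blacksquare$$

### B. When the policy is arbitrary

Fix a horizon $N$. For a set $\mathcal S$ of types, let $V[\mathcal S]$ be the sensor packets sent in slots $t\le N$ whose type is in $\mathcal S$. Write $\mathcal T=\{\mathsf A,\mathsf Z,\mathsf X,\mathsf Y\}$.

The entropy $H$ is taken over the samples only, with all other randomness fixed, and is measured in packets. Entropies are therefore random variables. For linear codes they are ranks.

**Lemma 1.** *Every stable policy satisfies $\mathbb E\,H(V[\mathcal T]\mid V[\mathsf{AZ}])\le\epsilon N+o(N)$.*

*Proof.* Credit each data packet decoded by the end of slot $N$ to the slot from which it was first decoded. These slots are distinct and have $\gamma_1\ge\theta_1$. Call the other slots $t\le N$ with $\gamma_1\ge\theta_1$ *lost*. By stability and bounded convergence, the expected number of lost slots is $\epsilon N+o(N)$.

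An unknown sensor packet can be decoded only from a slot of type $\mathsf A$, $\mathsf Z$ or $\mathsf X$. In the last case, the data packet of that slot was absent or had been decoded from another slot, so the slot is lost. Hence every known sensor packet is a function of $V[\mathsf{AZ}]$ and the sensor packets of lost slots.

A slot of type $\mathsf X$ or $\mathsf Y$ is either lost or credited. If it is credited, any sensor packet in it is known. Thus all of $V[\mathcal T]$ is a function of $V[\mathsf{AZ}]$ and at most one packet per lost slot. $\blacksquare$

Let $V_{<t}$ be the sensor packets sent before $t$ in slots with type in $\mathcal T$. Define the *innovation* $i_t=H(V_t\mid V_{<t})$, with $i_t=0$ if the sensor is silent. It lies in $[0,1]$ and is determined before the type of slot $t$ is drawn.

For finite $m$, the *window* of $t$ is $\{t,\dots,t+m-1\}$. For $\mathcal S\subset\mathcal T$, call $t$ *$\mathcal S$-isolated* if its type is in $\mathcal T$ and its window contains no sensor transmission with type in $\mathcal S$.

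**Lemma 2.** *$H(V[\mathcal T]\mid V[\mathcal S])\ge\sum i_t$, where the sum is over the $\mathcal S$-isolated slots $t\le N$.*

*Proof.* By the chain rule, the left side is the sum of $H(V_t\mid V_{<t},V[\mathcal S])$ over the packets of $V[\mathcal T]$. Let $t$ be isolated. Each packet of $V[\mathcal S]$ either belongs to $V_{<t}$ or is sent at time $t+m$ or later. The later packets depend only on samples generated after $t$, so they are jointly independent of $(V_t,V_{<t})$. The term for $t$ therefore equals $i_t$. All other terms are nonnegative. $\blacksquare$

## IV. Average AoI of Node $S_2$

Let $R_N$ be the number of samples known after slot $N$. The AoI grows by one per slot unless a new sample becomes known. Splitting $\{1,\dots,N\}$ at these events and applying the Cauchy–Schwarz inequality gives
$$\Delta_N\ge \frac{N}{2(R_N+1)}+\frac12 .$$
A policy that attains $\Delta$ thus has $\liminf R_N/N\ge1/(2\Delta-1)$ a.s. By Fatou's lemma,
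$$\mathbb E[R_N]\le rN+o(N)\quad\Longrightarrow\quad\Delta\ge\frac1{2r}+\frac12 .\tag{1}$$

### A. When $S_2$ receives feedback

Put $G=p_2+y(1-\eta^{m-1})$ and $\omega=(m-1)y^2\eta^{m-2}$, and define
$$M=\max\left\{\frac1{p_2\delta},\ \frac{p_2+y}{G(c\delta+\epsilon)},\ \frac{(x+y)b^{m-1}}{G\epsilon}\right\},\qquad \zeta_m=\frac{\omega}{(x+y)b^{m-1}} .$$
For $m=\infty$, take limits.

**Theorem 1.** *There is a constant $C$, depending only on the channel, such that for all $m$, $\delta$ and $\lambda<p_1$,*
$$\frac{M+1}2\le\Delta^{\rm fb}_m\le(1+\zeta_m)\frac M2+C .$$
*The upper bound is attained by an uncoded sensor.*

Here $\zeta_1=\zeta_\infty=0$. Since $b=\eta+x$, the term $\zeta_m$ decays exponentially in $m$ and never exceeds $y^2/(x(x+y))$. In particular,
$$\Delta^{\rm fb}_\infty=\frac1{2\min\{p_2\delta,\ c\delta+\epsilon\}}+O(1).$$
For fixed $\delta$, the minimum AoI stays bounded as $\epsilon\to0$ if and only if $m\ge L-O(1)$.

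*Proof of the lower bound.* Let $I=\sum_{t\le N}\mathbb E[i_t]$. The chain rule gives $\mathbb E\,H(V[\mathcal T])=(p_2+y)I$.

Slot $t$ is $\mathcal S$-isolated if its type is in $\mathcal T\setminus\mathcal S$ and the next $m-1$ types are outside $\mathcal S$. This event is independent of $i_t$. Lemma 2 therefore gives
$$\mathbb E\,H(V[\mathcal T]\mid V[\mathsf{AZ}])\ge(x+y)b^{m-1}I,\tag{2}$$
$$\mathbb E\,H(V[\mathcal T]\mid V[\mathsf{AZX}])\ge y\eta^{m-1}I.\tag{3}$$
Both are trivial for $m=\infty$.

The known samples are independent and are functions of $V[\mathsf{AZX}]$, so $R_N\le H(V[\mathsf{AZX}])$. The expected number of sensor transmissions is at most $\delta N$, and each is decided before the type of its slot is drawn. Together with (3), this gives
$$\mathbb E[R_N]\le\min\{p_2\delta N,\ GI\}.$$
Likewise $\mathbb E\,H(V[\mathsf{AZ}])\le c\delta N$. Lemma 1 and (2) now yield
$$(p_2+y)I\le(c\delta+\epsilon)N+o(N),\qquad (x+y)b^{m-1}I\le\epsilon N+o(N).$$
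Hence $\mathbb E[R_N]\le N/M+o(N)$, and (1) applies. $\blacksquare$

*Proof of the upper bound.* A *round* starts with the transmission of a fresh sample. If that slot has type $\mathsf O$, the round ends. Otherwise the sample is sent in consecutive slots until it has been sent in a stopping slot or has been sent $m$ times.

Rule 1 stops at types $\mathsf A,\mathsf Z$, and rule 2 stops at types $\mathsf A,\mathsf Z,\mathsf X$. A round is *successful* if it contains a type $\mathsf A$, $\mathsf Z$ or $\mathsf X$. Under either rule this has probability $G$.

A *cycle* chooses a rule at random and runs rounds until one is successful. The sensor is then silent up to and including the next slot with $\gamma_1\ge\theta_1$. Let $T$ be the length of the cycle up to this point. The cycle ends after $w$ more silent slots.

Node $S_1$ sends its head-of-line packet and removes it after each slot with $\gamma_1\ge\theta_1$, keeping a copy. At the end of a round there are four cases.

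1. The round ends with $\mathsf A$. The sample is decoded.
2. The round ends with $\mathsf Z$. The data packet of that slot is still at the head of the queue. It is decoded during the silence and unlocks the sample.
3. The round contains $\mathsf X$, but neither $\mathsf A$ nor $\mathsf Z$. Node $S_1$ returns the packet of one $\mathsf X$ slot to the head of the queue, with the same effect.
4. The round is unsuccessful. Node $S_1$ returns the packets of all its $\mathsf Y$ slots.

If $S_1$ was silent in the relevant slot in case 2 or 3, the sample is already decoded. In cases 1–3, the sample unlocks all removed data packets of the round.

Count returns as if $S_1$ were never silent. Let $e$ and $\ell$ be the mean numbers of sensor transmissions and returns per cycle. For a fixed rule, Wald's identity shows that the means per round are $Ge$ and $G\ell$.

A round contains at most one slot of type $\mathsf A$ or $\mathsf Z$, so it contains one with probability $cGe$. Case 3 therefore has probability $G-cGe$. Case 4 contributes $y\eta^{m-1}+\omega$ returns per round on average. Under either rule, and hence under any mixture,
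$$ce+\ell=(p_2+y+\omega)/G.\tag{4}$$
Under rule 2, $e=1/p_2$. Under rule 1, $cGe=c+(x+y)(1-b^{m-1})$, so $\ell=((x+y)b^{m-1}+\omega)/G$.

Use rule 2 if it has $e/\delta\ge\ell/\epsilon$. Failing that, use rule 1 if it has $\ell/\epsilon\ge e/\delta$. Otherwise some mixture has $e/\delta=\ell/\epsilon=(ce+\ell)/(c\delta+\epsilon)$. By (4) and $p_2\ge x$, in every case
$$\max\{e/\delta,\ \ell/\epsilon\}\le(1+\zeta_m)M .$$
Let $w$ be the ceiling of the left side.

The cycles are independent and identically distributed (i.i.d.), with mean length greater than $w$. Scheduled transmissions thus have rate below $\delta$, so a.s. only finitely many of them find the battery empty. These are skipped, and $S_1$ resends the data packets affected. No long-run average changes.

Returns have rate below $\epsilon$, so the queue has input rate below its service rate $p_1$. Removed but undecoded packets belong to the current cycle. The policy is therefore stable.

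A sample generated in a cycle is known by the end of its $T$-th slot. The renewal-reward theorem bounds the AoI by
$$\mathbb E[T]+\frac{\mathbb E[(w+T)^2]}{2\mathbb E[w+T]}\le\frac w2+\frac32\mathbb E[T]+\frac12\operatorname{Var}(T).$$
Transmissions in a cycle end no later than its first type-$\mathsf A$ slot. Hence $T$ is stochastically dominated by a sum of geometric variables with parameters $a$ and $p_1$, which gives $C$. $\blacksquare$

The next result shows that each change made in Proposition 1 is needed.

**Proposition 2.** *Even with feedback, every attainable AoI is at least $\kappa/(2\epsilon)$ in each of the following cases.*

1. *The destination cancels nothing, as in [1]. Here $\kappa=\min\{p_1/p_2,\ (p_1-p_{1/1,2})/p_{2/1,2}\}$.*
2. *The sensor has $m=1$. Here $\kappa=(x+y)/p_2$.*
3. *Node $S_1$ sends no new packet until its previous one is decoded. Here $\kappa=xp_1/2$.*

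*Proof.* In case 1, the success probabilities $\mu_1,\mu_2$ of the two nodes satisfy $\mu_1+\kappa\mu_2\le p_1$ under each of the four scheduling decisions. Also, $R_N$ is at most the number of decoded sensor packets. Sum over slots and use (1). Case 2 is contained in Theorem 1.

In case 3, let $u_N$ count the slots $t\le N$ in which the sensor sends a packet that is not yet known. The other packets add no entropy, so $R_N\le u_N$. With probability $xp_1$, such a slot $t$ has type $\mathsf X$ and slot $t+1$ has $\gamma_1\ge\theta_1$.

One of these two slots is then lost, in the sense of Lemma 1. Indeed, either slot $t$ carries no unknown data packet, or that packet stays undecoded in slot $t$ and no new one is sent in slot $t+1$. Each lost slot is counted at most twice. Hence $xp_1\mathbb E[u_N]/2\le\epsilon N+o(N)$, and (1) applies. $\blacksquare$

### B. When $S_2$ receives no feedback

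A sensor without feedback cannot tell which samples are blocking data. It must follow almost every sample that it sends by about $L$ transmissions before forgetting it. Its energy pays for only $\delta m$ transmissions per window on average. If $\delta m<L$, it must concentrate its transmissions, and the resulting gaps determine the AoI.

For $\delta\tau<1$, define
$$F(\tau,\delta)=\min_{0<v\le\delta}\frac{(1-\delta\tau+v)^2}{2v}=\begin{cases}\dfrac{(1-\delta\tau+\delta)^2}{2\delta},&\tau\le1/\delta-1,\\[2mm]2(1-\delta\tau),&\tau\ge1/\delta-1.\end{cases}$$

**Theorem 2.** *Fix the channel, $\delta$ and $\tau>0$. Let $m=\lceil\tau L\rceil$ and $\epsilon\to0$. Then*
$$\Delta^{\rm nf}_m=\begin{cases}\epsilon^{-(1-\tau)+o(1)},&\tau<1,\\ (F(\tau,\delta)+o(1))\,L,&1<\tau<1/\delta,\\ O(1),&\tau>1/\delta.\end{cases}$$
*If the sensor must be uncoded, the minimum is $(1+o(1))L/(2\delta)$ for every $\tau>1$, and also for $m=\infty$.*

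The lower bounds hold for every alphabet. The codes use a finite field whose size does not depend on $\epsilon$. In the middle phase, that size depends on how closely $F$ is to be approached.

*Proof of the lower bounds.* The case $\tau<1$ follows from Theorem 1. For the other bounds, fix $\nu\in(0,1)$ and put $K=\lceil\nu L\rceil$. Conditioning on the energy arrivals and the seed fixes all actions of the sensor and leaves the slot types i.i.d.

*Uncoded sensors.* Consider a sample sent between $1$ and $K$ times by slot $N$. With probability at least $(x+y)b^K$, it is first sent in a slot of type $\mathsf X$ or $\mathsf Y$, and none of these transmissions has type $\mathsf A$ or $\mathsf Z$. It then contributes one to $H(V[\mathcal T]\mid V[\mathsf{AZ}])$.

By Lemma 1, such samples have expected rate $O(\epsilon^{1-\nu})$. Samples sent more often have expected rate at most $\delta/K$. Apply (1), let $\epsilon\to0$, and then let $\nu\uparrow1$.

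*Arbitrary codes with $1<\tau<1/\delta$.* Take $\nu>\delta\tau$, and take $\epsilon$ small enough that $K<m$. Consider a policy that attains a finite $\Delta$.

*Step 1: little is sent without protection.* Call a slot *covered* if the sensor transmits more than $K$ times in its window. Let $J_N$ be the sum of $i_t$ over the uncovered slots $t\le N$.

Given the sensor's actions and the earlier types, an uncovered slot is $\{\mathsf A,\mathsf Z\}$-isolated with probability at least $(x+y)b^K$. Lemmas 1 and 2 give
$$(x+y)b^K\,\mathbb E[J_N]\le\epsilon N+o(N).$$
By Fatou's lemma, with positive probability there is a sequence $N\to\infty$ along which
$$J_N/N\le\epsilon':=\frac{2\epsilon}{(x+y)b^K}=O(\epsilon^{1-\nu}).$$
Fix such a sample path and sequence, on which also $\limsup\Delta_N\le\Delta$ and energy arrives at rate $\delta$.

*Step 2: reduction to a schedule.* Mark a slot *busy* if the sensor transmits in it. Whenever $\lfloor J_t\rfloor>\lfloor J_{t-1}\rfloor$, also mark $t,\dots,t+K$ busy. All other slots are *idle*. For large $N$ in our sequence, the number $u$ of busy slots up to $N$ satisfies
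$$u\le\delta_\epsilon N,\qquad\delta_\epsilon:=\delta+(K+2)\epsilon',$$
and $\delta_\epsilon\to\delta$ as $\epsilon\to0$.

Call a slot *good* if its window contains more than $K$ busy slots. Covered slots are good, and so are slots at which $\lfloor J_t\rfloor$ increases.

If $W_t$ is known at the start of slot $n$, the chain rule gives
$$1=H(W_t\mid V_{<t})\le i_t+\dots+i_{n-1}.$$
Either some slot of $[t,n-1]$ is covered, or $J$ increases by at least one over this interval. In both cases the interval contains a good slot. Hence $\Delta(n)$ is at least the time since the last good slot before $n$, or since time $0$ if there is none.

Cut $\{1,\dots,N\}$ after each good slot, and let the pieces have lengths $T_r$. Then
$$\Delta_N\ge\frac1{2N}\sum_rT_r^2.\tag{5}$$

*Step 3: double counting.* Pair each idle slot $n\le N$ with each of the $K$ most recent busy slots before it. Since $\Delta$ is finite, there are infinitely many busy slots. The number of pairs is therefore $K(N-u)-O(1)$, where the constant does not depend on $N$.

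Let $v_r$ be the minimum of $K$ and the number of busy slots in piece $r$. At most $v_r(T_r-v_r)$ pairs lie within that piece.

Now fix a busy slot $t$ whose piece ends at a good slot $t^*$. Suppose that $t$ is paired with an idle slot $n>t^*$. Then $[t^*,n]$ contains at most $K$ busy slots, so $n$ lies in the window of $t^*$. That window has fewer than $m-K$ idle slots. Counting all pairs gives
$$K(N-u)-O(1)\le\sum_rv_r(T_r-v_r)+u(m-K).$$

Put $v=\sum_rv_r^2/(KN)$, so that $v\le u/N\le\delta_\epsilon$. Rearranging yields
$$\sum_rv_rT_r\ge KN\left(1-\delta_\epsilon\frac mK+v\right)-O(1).$$
For small $\epsilon$ we have $\delta_\epsilon m/K<1$, which also forces $v>0$ for large $N$. By the Cauchy–Schwarz inequality,
$$\sum_rT_r^2\ge\frac{(\sum_rv_rT_r)^2}{vKN}.$$
Substituting in (5) and letting $N\to\infty$ gives $\Delta\ge K\,F(m/K,\delta_\epsilon)$. Since $F$ is continuous, letting $\epsilon\to0$ and then $\nu\uparrow1$ completes the proof. $\blacksquare$

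For the upper bounds, the sensor works in *frames* of $P$ slots. In $k$ fixed slots of each frame, it sends linear combinations of $s$ samples taken in that frame. The codes of different frames are i.i.d. A frame is *bad* if its sensor packets of types $\mathsf A$ and $\mathsf Z$ fail to determine its $s$ samples. Let $\phi$ be the probability of a bad frame.

**Lemma 3.** *If $k<\delta P$, $s<p_1(P-k)$ and $k\phi<\epsilon P$, then a.s. only finitely many transmissions lack energy, and $S_1$ has a policy that makes the system stable.*

*Proof.* The first claim follows from the strong law of large numbers. Treat the finitely many frames affected as bad.

Node $S_1$ keeps a main queue and a first-in-first-out queue of *keys*. When the sensor is scheduled to be silent and a key is waiting, it sends the first key, which leaves when decoded. In every other slot it sends a main-queue packet not yet sent in this frame, provided that the main queue began the frame with at least $P$ packets. Otherwise it is silent in those slots.

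At the end of a frame, decoded packets leave the main queue. If the frame is not bad, all packets sent with $\gamma_1\ge\theta_1$ leave as well. In that case, $S_1$ chooses $s$ slots of types $\mathsf A,\mathsf Z$ whose sensor packets determine the samples. It moves the data packets of the chosen $\mathsf Z$ slots to the key queue. Once these keys are decoded, the destination obtains the samples, then all sensor packets of the frame, and then all data packets that left.

At most $s$ keys arrive per frame, while the mean number of service opportunities is $p_1(P-k)>s$. The key queue is therefore $o(j)$ after frame $j$, and the keys of frame $j$ are decoded by frame $j+o(j)$. So the number of packets that have left both queues but are undecoded is $o(j)$.

Consider a frame that starts with at least $P$ packets in the main queue. The number of packets leaving the two queues is at least the number of slots with $\gamma_1\ge\theta_1$, minus $k$ if the frame is bad. These lower bounds are i.i.d. with mean $p_1P-k\phi>\lambda P$. Apply the strong law from the last frame that started with fewer than $P$ packets in the main queue. It shows that the two queues together are $o(j)$. $\blacksquare$

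*Proof of the upper bounds in Theorem 2.*

*Repetition.* Send one fresh sample in the first $k\le m$ slots of each frame. Then $s=1$ and $\phi=b^k$. Using only type-$\mathsf A$ receptions, the expected AoI at position $n$ of a frame is at most
$$n-1+(P/a)(1-a)^{\min\{n-1,k\}} .$$
The frames are i.i.d., so the ergodic theorem bounds the average AoI by $(1/2+o(1))P$ as $k\to\infty$.

For $\tau<1$, take $k=m$ and $P=\lceil2mb^m/\epsilon\rceil=\epsilon^{-(1-\tau)+o(1)}$. For the uncoded claim, take $k=\lceil\nu L\rceil$ and $P=\lceil k/\delta'\rceil$, where $1<\nu<\tau$ and $\delta'<\delta$, and afterwards let $\nu\downarrow1$ and $\delta'\uparrow\delta$. Lemma 3 applies in both cases for small $\epsilon$.

*The coded schedule.* Fix $1<\nu<\tau$ and $0<\delta'<\delta$, and put $K=\lceil\nu L\rceil$. A frame has $h$ segments. Each segment consists of $g$ silent slots followed by one or more blocks of $m$ slots. There are $j$ blocks in all, so $P=hg+jm$. We use two choices.

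- For $1<\tau<1/\delta$, fix integers $j\ge h\ge1$ and let $g=\lceil(j/h)(K/\delta'-m)\rceil$.
- For $\tau>1/\delta$, choose $\nu$ and $\delta'$ with $\nu<\delta'\tau$, and let $h=1$, $j=m$, $g=0$.

In both cases $P=O(L^2)$, and $jK\le\delta'P$ for small $\epsilon$.

The last $K$ slots of each block are *parity slots*. A slot in a block is *eligible* unless it comes after the first parity slot of the last block of its segment. The window of an eligible slot contains at least $K$ parity slots of the frame.

Fix an integer $d$. The eligible slots whose positions in the frame are multiples of $d$ are *sampling slots*. In these the sensor sends a fresh sample uncoded. In each remaining parity slot $t$, it sends a linear combination of the frame's samples generated in $(t-m,t]$. The coefficients are independent and uniform in $\mathbb F_q$. This is a time-varying random convolutional code, a standard ensemble [10].

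*Stability.* Fix a sample. Its window contains at least $K-m/d-1$ coded packets, which involve at most $2m/d$ other samples. Suppose that $R$ of these packets have type $\mathsf A$ or $\mathsf Z$.

The coefficient column of our sample is uniform in $\mathbb F_q^R$ and independent of the other columns. The sample is determined unless this column lies in their span, which has probability at most $q^{2m/d-R}$. Averaging over the binomial variable $R$ and summing over samples gives
$$\phi\le P\,q^{2m/d}(b+c/q)^{K-m/d-1}\le P\,(q/b)^{2m/d+1}(b+c/q)^K .$$

Since $\nu>1$, we can choose $q$ with $(b+c/q)^\nu<b$. Then choose $d$ so large that
$$(q/b)^{2\tau/d}(b+c/q)^\nu<b,\qquad\delta'+\frac1d<\delta,\qquad\frac1d<p_1\Big(1-\delta'-\frac1d\Big).$$
As $b^L=\epsilon$, the first inequality gives $\phi<\epsilon$ for small $\epsilon$. Also $s\le P/d$ and $k\le(\delta'+1/d)P$. All conditions of Lemma 3 hold.

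*The AoI.* Let $d_i$ be the spacings between consecutive sampling slots, extended periodically. They equal $d$, except for $h$ long spacings per frame, each at most $g+K+2d$. Long spacings are separated by at least $s_0=\lfloor(m-K)/d\rfloor=\Omega(L)$ sampling slots.

A sampling slot of type $\mathsf A$ delivers its sample at once. Looking back to the last such slot bounds the expected sum of the AoI over one period by
$$\sum_i\frac{d_i(d_i+1)}2+\sum_{l\ge1}(1-a)^l\sum_id_id_{i-l}.$$
For $l<s_0$, one factor in each product equals $d$, so the inner sum is at most $2dP$. It is always at most $P^2$, and $(1-a)^{s_0}P^2\to0$. By the ergodic theorem, the policy attains
$$\frac{h(g+K)^2}{2P}+O(1).\tag{6}$$

For $\tau>1/\delta$, this is $K^2/(2m^2)+O(1)=O(1)$.

For $1<\tau<1/\delta$, divide (6) by $L$ and let $\epsilon\to0$. Then let $\nu\downarrow1$ and $\delta'\uparrow\delta$. The limit is $(1-\delta\tau+v)^2/(2v)$ with $v=\delta h/j$. These values of $v$ are dense in $(0,\delta]$, which gives $F(\tau,\delta)$. $\blacksquare$

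## V. Numerical Evaluation

We evaluate the formulas at parameters used in [1]: $\bar\gamma_1=11$ dB, $\bar\gamma_2=13$ dB, $\theta_1=\theta_2=5$ dB and $\delta=0.3$. Integrating the exponential densities gives $p_1\approx0.7779$, $p_2\approx0.8534$ and
$$a\approx0.3348,\qquad z\approx0.0389,\qquad x\approx0.4797,\qquad y\approx0.0345 .$$

### A. Delay of Node $S_1$

Under the policy of Proposition 1, the sensor adds less than $1.98$ slots to the mean data delay at every $\lambda<p_1$. Under the random access policy of [1], a sensor that spends all its harvested energy makes the queue unstable once $\lambda$ exceeds $p_1(1-\delta)+\delta p_{1/1,2}\approx0.583$.

### B. AoI of Node $S_2$

The policy of Proposition 1 has AoI below $16.6$ at every load. With the receiver of [1], [2], every stable policy has AoI above $58$ at $\lambda=0.77$ and above $158$ at $\lambda=0.775$. The factor $1+\zeta_m$ in Theorem 1 is below $1.005$ for all $m$.

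Here $L\approx2.14\ln(1/\epsilon)$. Without feedback, the best uncoded sensor has AoI asymptotic to about $1.67L$. Coding lowers the constant to about $0.82$ at $\tau=2$ and to $0.2$ at $\tau=3$. It gives bounded AoI for $\tau>10/3$.

## VI. Conclusions

With ideal cancellation across slots, the divergence of the AoI in the heterogeneous MAC of [1] disappears if the sensor repeats collided updates and the data node moves on. The sensor must then keep samples for a time logarithmic in $1/\epsilon$, although the average AoI is bounded. To first order, the required memory is $L$ with feedback and $L/\delta$ without it.

Theorems 1 and 2 concern rate stability, and we have bounded the data delay only for the policy of Proposition 1. The exact additive constant in Theorem 1 and the precise behavior at $\tau=1$ and $\tau=1/\delta$ in Theorem 2 remain open.
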